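\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\newcommand{\K}{\mathsf{K}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\tp}[1]{\mathbf{#1}}

\title{Positive Horn Logic and Preservation in the Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Positive Horn sentences are built from atoms using conjunction and both quantifiers. They are the inputs of the quantified constraint satisfaction problem (QCSP). By a theorem going back to Keisler, they are, up to equivalence, the satisfiable first-order sentences preserved under direct products and surjective homomorphisms. We prove that, over any finite relational signature, this remains true when only finite structures are considered. Lyndon's theorem, the corresponding statement without products, is known to fail in the finite.

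The result follows from an interpolation theorem for such signatures. If a first-order sentence $\varphi$ is preserved under surjective homomorphisms of finite structures, then every non-empty product-closed class of finite models of $\varphi$ satisfies a positive Horn sentence that implies $\varphi$ in the finite.

We deduce that preservation in the finite under surjective homomorphisms and powers characterises the finite disjunctions of positive Horn sentences. We also show that, for a finite template $A$, the condition $\QCSP(A)\subseteq\QCSP(B)$ on finite $B$ is first-order definable exactly when $\QCSP(A)$ consists of the positive Horn consequences of a single positive Horn sentence.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{constraint satisfaction problem} (CSP) asks whether a primitive positive sentence is true on a finite structure. Its theory rests on the correspondence between these sentences and homomorphisms. One of the deepest expressions of that correspondence is Rossman's theorem \cite{Rossman08}: a first-order sentence is preserved under homomorphisms of finite structures iff it is equivalent, on finite structures, to a disjunction of primitive positive sentences. Most classical preservation theorems do not survive in this way. The \L o\'s--Tarski theorem fails in the finite \cite{Tait}. So does Lyndon's theorem, which matches surjective homomorphisms with positive sentences \cite{AG}.

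Allowing universal quantifiers takes us from primitive positive to \emph{positive Horn} (pH) sentences, and from the CSP to the \emph{quantified constraint satisfaction problem}. We write $\QCSP(A)$ for the set of pH sentences true on $A$. The role of homomorphisms now passes to surjective homomorphisms together with direct products. Chen, Madelaine and Martin \cite{CMM} proved that finite structures satisfy $\QCSP(A)\subseteq\QCSP(B)$ iff some finite power of $A$ maps homomorphically onto $B$. This is a finite form of a result of Keisler \cite{Keisler}, and it compares two structures at a time.

The classical theory also characterises the logic itself. A satisfiable first-order sentence is equivalent to a pH sentence iff it is preserved under products and surjective homomorphisms (\cite{Keisler}; see \cite{HJ} for a proof in the language of algebras). That proof begins by applying Lyndon's theorem and relies on compactness. Neither is available in the finite.

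In this paper we prove that the characterisation nevertheless holds for finite relational structures. Thus the properties expressible by QCSP instances are exactly the non-empty first-order properties of finite structures that are closed under products and surjective homomorphisms.

We obtain this from a stronger statement, in which the sentence need not be preserved under products. Let $\varphi$ be preserved under surjective homomorphisms in the finite. It may have no positive equivalent at all. Even so, a pH sentence can be interpolated between any non-empty product-closed class of its finite models and $\varphi$ itself. This yields a second preservation theorem: Lyndon's theorem holds in the finite for sentences that are also preserved under powers, and these are precisely the finite disjunctions of pH sentences.

There is also a consequence for the two containment problems of \cite{CMM}. That paper observes that some pH sentences have a \emph{finite canonical model}, meaning a finite structure whose true pH sentences are just the consequences of the given one, and that others do not. We show that the finite canonical models are exactly the templates $A$ for which model containment, with $A$ fixed on the left, is first-order definable.

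Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the interpolation theorem, derives the other results from it and outlines its proof. Sections~\ref{sec:relax}, \ref{sec:terms} and~\ref{sec:towers} supply the three parts of that proof, and Section~\ref{sec:proof} assembles them. We close with some questions.

\textbf{Related work}. Ham and Jackson \cite{HamJ} show that several preservation theorems fail for finite algebras. They mention the theorem for products and homomorphic images, and leave open whether their example violates it. Our result concerns relational signatures, where we know of no earlier answer. For the CSP, first-order definability was characterised by Atserias \cite{Atserias} and by Larose, Loten and Tardif \cite{LLT}. Our relaxed powers are a variant of the one-tolerant powers used in \cite{LLT}.

Bova and Mogavero \cite{BM} proved that entailment between pH sentences is NP-complete and coincides with finite entailment, answering a question of \cite{CMM}. The idea of finite algebras that imitate a term algebra on small systems of equations is found in their work, and in a related form in that of Gogacz and Marcinkowski \cite{GM}. We prove the variant that we need in Section~\ref{sec:terms}. The main result that we use without proof is Rossman's theorem, in its equi-rank form \cite{Rossman25}.

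\section{Global Preliminaries}\label{sec:prelim}

All signatures are finite and all symbols have positive arity. The signature $\sigma$ is relational, and $\rho\geq1$ bounds its arities. Structures are non-empty, and we use one letter for a structure and its domain. We write $[k]$ for $\{1,\dots,k\}$. Products are direct products of finitely many, and at least one, structures. The words \emph{in the finite} restrict preservation, implication or equivalence to finite structures. We write $A\equiv_q B$ if $A$ and $B$ agree on the sentences of quantifier rank at most $q$. For general model theory see \cite{Hodges}.

A \emph{pH formula} is built from atoms, including equalities, by $\wedge$, $\forall$ and $\exists$. The empty conjunction is allowed. Its \emph{existential depth} is the greatest number of nested existential quantifiers. Such formulas are preserved under products and surjective homomorphisms.

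A \emph{pattern} $(X,U)$ is a structure $X$, possibly infinite, with a subset $U$. It \emph{holds on} $A$ if every map $U\to A$ extends to a homomorphism $X\to A$. Finite patterns are thus $\forall\exists$ pH sentences. The pattern has \emph{depth} at most $q$ if $X\setminus U$ can be arranged in a rooted forest, with at most $q$ nodes on each branch, so that in every tuple of a relation the entries outside $U$ lie on one branch. For $U=\emptyset$ this is the \emph{tree-depth} of $X$. For a class $\W$, let $\Th_q(\W)$ be the set of finite patterns of depth at most $q$ that hold on all its members.

The following is standard (cf.\ \cite{NO}). One works up from the leaves, keeping below each node a single subtree of each isomorphism type over $U$ and the ancestors.

\begin{fact}\label{fact:core}
Fix a signature, a number $q$ and a finite set $U$. There is $s$ such that every pattern $(X,U)$ of depth at most $q$ has a homomorphism, fixing $U$, to a substructure with at most $s$ elements.
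\end{fact}

\begin{thm}[Rossman \cite{Rossman25}]\label{thm:rossman}
Over any finite relational signature, a sentence of quantifier rank $q$ that is preserved under homomorphisms in the finite is equivalent in the finite to an existential positive sentence of quantifier rank at most $q$.
\end{thm}

We always take $q\geq1$. Passing to the canonical structures of the disjuncts, we obtain finitely many finite models of the sentence, each of tree-depth at most $q$, such that every finite model receives a homomorphism from one of them.

A \emph{blow-up} of $A$ is obtained by replacing each element with finitely many, and at least one, copies. A tuple of copies is in a relation iff the original tuple is. A \emph{$q$-class} is a class of finite structures that is defined in the finite by a sentence of quantifier rank at most $q$, and is closed under surjective homomorphisms and blow-ups. In particular it is closed under adding tuples.

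Finally, we shall modify structures by letting certain elements \emph{act as} certain others. The domain is unchanged. In the new structure $R(x_1,\dots,x_m)$ holds iff the old structure has a tuple $R(x'_1,\dots,x'_m)$ in which each $x'_i$ is either $x_i$ or an element that $x_i$ acts as. This replacement is not iterated.

\section{The Preservation Theorems}\label{sec:main}

Throughout this section $\varphi$ is a first-order sentence of quantifier rank at most $q$ over the finite relational signature $\sigma$.

\begin{thm}[Interpolation]\label{thm:main}
Suppose that $\varphi$ is preserved under surjective homomorphisms in the finite. Let $\W$ be a non-empty class of finite models of $\varphi$ that is closed under products. Then some pH sentence of existential depth at most $q$ is true on every member of $\W$ and implies $\varphi$ in the finite.
\end{thm}

\subsection{Consequences}

\begin{thm}\label{thm:hp}
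Suppose that $\varphi$ has a finite model. The following are equivalent.
\begin{itemize}
\item[I.] $\varphi$ is preserved in the finite under products and surjective homomorphisms.
\item[II.] $\varphi$ is equivalent in the finite to a pH sentence of existential depth at most~$q$.
\item[III.] $\varphi$ is equivalent in the finite to a pH sentence.
\end{itemize}
\end{thm}
\begin{proof}
For I $\Rightarrow$ II, apply Theorem~\ref{thm:main} to the class of all finite models of $\varphi$. The implications II $\Rightarrow$ III $\Rightarrow$ I are clear.
\end{proof}

\begin{thm}\label{thm:powers}
The sentence $\varphi$ is preserved in the finite under powers and surjective homomorphisms iff it is equivalent in the finite to a finite, possibly empty, disjunction of pH sentences.
\end{thm}
\begin{proof}
Such disjunctions are preserved as claimed. For the converse, recall that products respect $\equiv_q$, as one sees by playing the Ehrenfeucht--Fra\"iss\'e game in each factor. So the $\equiv_q$-classes of finite structures form a finite semigroup. Each idempotent class is closed under products. For each idempotent class on which $\varphi$ holds, take the pH sentence given by Theorem~\ref{thm:main}. The disjunction of these sentences implies $\varphi$ in the finite.

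If $A$ is a finite model of $\varphi$, then some power of $A$ lies in an idempotent class, and $\varphi$ holds on that class. The corresponding pH sentence passes to $A$ by projection.
\end{proof}

\begin{cor}
For a finite $\sigma$-structure $A$, let $\mathsf{C}_A$ be the class of finite $B$ with $\QCSP(A)\subseteq\QCSP(B)$. The following are equivalent, and they imply that $\QCSP(A)$ is in NP.
\begin{itemize}
\item[I.] $\mathsf{C}_A$ is defined in the finite by a first-order sentence.
\item[II.] $\mathsf{C}_A$ is defined in the finite by a pH sentence.
\item[III.] $\QCSP(A)$ is the set of pH consequences of a single pH sentence.
\end{itemize}
\end{cor}
\begin{proof}
Theorem~\ref{thm:hp} gives I $\Leftrightarrow$ II, and III $\Rightarrow$ II is immediate. If the pH sentence $\psi$ defines $\mathsf{C}_A$, then $\QCSP(A)$ consists of the pH sentences that $\psi$ implies in the finite. Entailment between pH sentences is in NP and coincides with finite entailment \cite{BM}. (Equalities can be eliminated, except from sentences that have only one-element models \cite{CMM}.) This gives III and the complexity bound.
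\end{proof}

\subsection{Outline of the proof}

Our interpolant $\psi$ will be a single sentence that implies all of $\Th_q(\W)$. Given a finite model $B$ of $\psi$, we must find a model of $\varphi$ that maps onto $B$. Rossman's theorem cuts a model of $\varphi$ into shallow pieces, and these pieces do map to $B$. The difficulty is that their elements are themselves subject to the universal quantifiers, and in a finite structure this feedback creates conflicts.

In Section~\ref{sec:relax} we spread the conflicts over many coordinates. This shows that $\varphi$ holds on powers of $B$ in which each tuple may fail in a few coordinates. In Section~\ref{sec:terms} we use that result twice. The first use fixes an arity $k$ such that all finite algebras of a certain $k$-ary signature yield models of $\varphi$. The second decorates these algebras with labels. Every small set of labels can be interpreted consistently in $B$, and the meaning of ``small'' can be enlarged without changing $k$.

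In Section~\ref{sec:towers} we build algebras that carry information which sentences of a given rank cannot read. In Section~\ref{sec:proof} a last application of Rossman's theorem reduces the labels to a small set. The unreadable information is then used to carry values in $B$ around the feedback.

\section{Relaxed Powers}\label{sec:relax}

The results of this section hold over any finite relational signature with arities at most $\rho$.

\subsection{A finite basis}

The patterns in $\Th_q(\W)$ may have arbitrarily many universal variables. Alternation allows one sentence to capture them all. For example, on finite structures the sentences $\forall x_1\dots x_n\exists y\bigwedge_i E(x_i,y)$, for $n\geq1$, together amount to $\exists y\forall x\,E(x,y)$.

\begin{lem}\label{lem:basis}
Let $\W$ be a class of finite structures. There is an equality-free pH sentence $\psi$ of existential depth at most $q$ that is true throughout $\W$, and such that $\Th_q(\W)$ holds on every model of $\psi$.
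\end{lem}
\begin{proof}
Take the disjoint union of the countably many patterns in $\Th_q(\W)$, and put a new root $o$ above their forests. Regard this as a first-order structure, with symbols for $U$ and for the parent relation, and pass to an $\aleph_1$-saturated elementary extension. Leaving $o$ aside, this is a pattern $(X,U)$ of depth at most $q$. Each finite part of it embeds in a finite union of patterns from $\Th_q(\W)$, and so holds on every $A\in\W$. As $A$ is finite, compactness shows that $(X,U)$ holds on $A$.

Attach each tuple of $X$ to its deepest entry outside $U$, or to $o$ if there is none. The \emph{items} of a node $v$ are its children and the tuples attached to it. Treat the elements of $X$ as variables. Let $\tp{y}_v$ list the nodes other than $o$ on the path from $o$ to $v$. Let $\theta_v$ be the infinitary formula, with free variables $\tp{y}_v$ and $U$, saying that the proper descendants of $v$ can be given values that satisfy all tuples attached to $v$ or its descendants.

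From the leaves to the root, we construct pH formulas $\Psi_v$ with free variables among $\tp{y}_v$ and $U$. Each is a finite conjunction of formulas $\forall\tp{p}\,\chi$, where $\chi$ is an atom or is $\exists y\,\Psi$ with $\Psi$ again of this form. An \emph{instance} of a conjunct is the result of substituting elements of $U$ for $\tp{p}$ in $\chi$. Recursively, such a conjunction \emph{covers} $v$ if
\begin{itemize}
\item each tuple attached to $v$ is an instance of a conjunct, and
\item for each child $w$ of $v$, some conjunct has an instance $\exists y\,\Psi$ such that $\Psi$, with $w$ for $y$, covers $w$.
\end{itemize}
For a formula of given shape, covering is a first-order property of $v$ and the parameters from $U$. A formula that covers $v$ implies $\theta_v$. We shall ensure the following.
\begin{itemize}
\item[(a)] $\Psi_v$ covers $v$.
\item[(b)] For every finite structure $A$, the set of assignments $a\in A^U$ under which $A\models\forall\tp{y}_v(\theta_v\to\Psi_v)$ contains a dense open set of the product topology.
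\end{itemize}

Call a tuple of variables $\tp{p}$ and elements of $U$, with repetitions allowed, a \emph{flat}. A set $Z\subseteq U^l$ is \emph{dense} in a flat if, for every finite $U_0\subseteq U$, some substitution of distinct elements of $U\setminus U_0$ for $\tp{p}$ gives a member of $Z$. Every $Z$ is contained in the instances of finitely many flats in which it is dense. Indeed, begin with the flat of $l$ distinct variables. If $Z$ is not dense in a flat, then its members in that flat lie in finitely many flats with fewer variables, and we continue with those.

Now let $v$ be a node whose children have been treated. Describe a tuple attached to $v$ by its atom, and a child $w$ by $\exists w\,\Psi_w$. Each description has the form $\chi(\tp{y}_v,\tp{c})$ with $\tp{c}$ from $U$, and up to renaming bound variables there are countably many $\chi$. Let $Z_\chi$ be the set of tuples $\tp{c}$ that occur with $\chi$. For each of the finitely many flats $\tp{f}$ obtained from $Z_\chi$, form the conjunct $\forall\tp{p}\,\chi(\tp{y}_v,\tp{f})$. These countably many conjuncts account for every item of $v$. By saturation, finitely many of them do. Let $\Psi_v$ be their conjunction. Then (a) holds.

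For (b), fix one conjunct and values in $A$ for its variables $\tp{p}$. Let a finite part of $a$ be given, and assume that it includes the elements of $U$ in the flat. By density, some item is described by an instance of the conjunct in which $\tp{p}$ is replaced by distinct elements that are still unassigned. Assign them the fixed values. If the item is a child, make a further finite extension that puts $a$ in the dense open set belonging to that child. Under every completion of this assignment, $\theta_v$ implies the description of the item, and hence the conjunct at the fixed values. So this implication holds on a dense open set. There are finitely many conjuncts and values, and (b) follows.

Let $\psi$ be the universal closure of $\Psi_o$. By (a), the pattern $(X,U)$, and hence $\Th_q(\W)$, holds on every model of $\psi$. If $A\in\W$, then $\theta_o$ is true under all assignments. By (b), $\Psi_o$ is true under a dense set of them. It has finitely many free variables, so $A\models\psi$.
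\end{proof}

\subsection{Cutting a model}

\begin{lem}\label{lem:cut}
Let $\K$ be a $q$-class, $H\in\K$, and $U$ a finite non-empty set. Let $\iota:U\to H$ and $c:H\to U$ be any maps. There are a finite pattern $(X,U)$ of depth at most $q$ and a homomorphism $\eta:X\to H$ extending $\iota$ with the following property. The structure obtained from $X$ by letting each $x\notin U$ act as $c(\eta(x))$ is in $\K$.
\end{lem}
\begin{proof}
Let $P$ be the blow-up of $H$ on the disjoint union $H\uplus U$ in which each $u$ is a copy of $\iota(u)$. Define a new signature as follows. It has a unary \emph{colour} for each $u\in U$. For each relation symbol and each way of filling some, but not all, of its places with elements of $U$, it has a symbol for the remaining places. (Filling no places is allowed.)

A structure $Z$ in the new signature describes a structure $\widehat Z$ in the old one, with domain $Z\uplus U$, in which the tuples inside $U$ are those of $P$. Obtain $M(Z)$ from $\widehat Z$ by deleting the uncoloured elements of $Z$ and letting every other element of $Z$ act as each of its colours.

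The class $\K'=\{Z: M(Z)\in\K\}$ is defined by a sentence of rank at most $q$. To see this, replace each quantifier with a quantifier over coloured elements together with a finite case distinction over $U$. The atoms of $M(Z)$ translate to quantifier-free formulas.

The class $\K'$ is also closed under homomorphisms. A homomorphism $Z\to Z'$ induces a homomorphism $M(Z)\to M(Z')$ fixing $U$. For each coloured $z'\in Z'$, choose one of its colours $u$, add a copy of $u$ to $M(Z)$, and send that copy to $z'$. Since $z'$ acts as $u$, this gives a surjective homomorphism from a blow-up of $M(Z)$.

Let $Z_0$ describe $P$, with $x\in H$ coloured $c(x)$. Then $M(Z_0)$ is $P$ with added tuples, so $Z_0\in\K'$. By Theorem~\ref{thm:rossman}, some $Z\in\K'$ of tree-depth at most $q$ has a homomorphism $\eta$ to $Z_0$. We may give each element of $Z$ the colour of its image, and it then has no other. Take $X=\widehat Z$ and extend $\eta$ by $\iota$.
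\end{proof}

\subsection{Spreading the errors}

The \emph{relaxed power} $B^{[L]}$ has domain $B^L$. A tuple is in a relation of $B^{[L]}$ if it is in that relation of $B$ in all but at most $\rho$ coordinates.

\begin{prop}\label{prop:relax}
Let $\K$ be a $q$-class, and let $\W\subseteq\K$ be non-empty and closed under products. Suppose that $\Th_q(\W)$ holds on the finite structure $B$. Then $B^{[L]}\times W\in\K$ for all $L\geq1$ and $W\in\W$.
\end{prop}
\begin{proof}
Let $B_L$ have domain $B^L\times\{0,1\}$. Call an element \emph{rigid} or \emph{loose} according as its flag is $0$ or $1$. A tuple is in a relation of $B_L$ if, after changing at most one coordinate in each loose entry, it is in that relation of $B^L$. Forgetting the flags maps $B_L$ onto $B^{[L]}$. So it suffices to show, by induction on $L$, that $B_L\times W\in\K$ for all $W\in\W$. For $L=0$ this is a blow-up of $W$.

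For the step, let $U=B^{L+1}\times W$. By Fact~\ref{fact:core}, there are finitely many patterns $(X,U)$ of depth at most $q$, up to homomorphic equivalence over $U$. For each one outside $\Th_q(\W)$, choose a map from $U$ to a member of $\W$ that does not extend. The product of these maps, as in the Superprodukt of \cite{CMM}, is a map $\iota':U\to W'\in\W$ that extends to none of these patterns. (If there are none, take any such map.)

By induction, $H=B_L\times W\times W'$ is in $\K$. Fix $b_0\in B$, and write elements of $U$ as $(\tp{b},b,w)$ with $\tp{b}\in B^L$. Apply Lemma~\ref{lem:cut} with
\[
\iota(\tp{b},b,w)=\bigl((\tp{b},0),\,w,\,\iota'(\tp{b},b,w)\bigr),\qquad
c\bigl((\tp{b},\epsilon),w,w'\bigr)=(\tp{b},b_0,w).
\]
We obtain $(X,U)$, a homomorphism $\eta$, and a structure $X'\in\K$ in which each $x\notin U$ acts as $c(\eta(x))$. As $\iota'$ extends to $X$, the pattern is in $\Th_q(\W)$. So there is a homomorphism $g:X\to B$ with $g(\tp{b},b,w)=b$ on $U$.

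Define $f:X'\to B_{L+1}\times W$ as follows. Send each $u\in U$ to its rigid version. If $x\notin U$ and $\eta(x)=((\tp{b},\epsilon),w,w')$, send $x$ to the loose version of $(\tp{b},g(x),w)$.

Consider a tuple $R(x_1,\dots,x_m)$ of $X'$, arising from $R(x'_1,\dots,x'_m)$ in $X$. The relation holds in the factor $W$, since $f(x_i)$ and $\eta(x'_i)$ agree there. The tuple $\eta(\tp{x}')$ yields a tuple $R(\tp{a}_1,\dots,\tp{a}_m)$ of $B^L$ after the permitted changes. Appending $g(x'_i)$ to each $\tp{a}_i$ gives a tuple of $B^{L+1}$. Compare its $i$th entry with $f(x_i)$.
\begin{itemize}
\item If $x_i\in U$, they agree, because $\iota(x_i)$ is rigid.
\item If $x'_i=x_i\notin U$, they differ in at most one of the first $L$ coordinates, and agree in the last.
\item If $x_i\notin U$ and $x'_i=c(\eta(x_i))$, then $\iota(x'_i)$ is rigid, so they can differ only in the last coordinate.
\end{itemize}
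Hence $f$ is a homomorphism. Add a copy of each $u\in U$ and send it to the loose version of $u$. This gives a surjective homomorphism from a blow-up of $X'$.
\end{proof}

\section{Algebras and Labels}\label{sec:terms}

\subsection{Truncated terms}

Let $F$ be a set of function symbols and $U$ a non-empty set of \emph{generators}. View terms as ordered trees. Positions in them are words over the positive integers, and the root is the empty word $\varepsilon$.

Fix $d\geq1$. Colour the function nodes of a term from the leaves upwards, giving each the least natural number not used within distance $d-1$ below it. Then discard all positions of length at least $d$. The result for $f(t_1,\dots,t_n)$ is determined by the results for the $t_i$. These truncated terms therefore form an $F$-algebra $T^d_F(U)$. It is finite if $U$ is, and every map $U\to U'$ induces a homomorphism. In each of its elements, the colours along a branch are distinct.

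We need somewhat more general trees. In an \emph{$F$-tree}, each node is a generator leaf or a function node. The label of a function node is a symbol of $F$ together with an arbitrary colour. The tree is \emph{varied} if, for all $n$, any $n^2$ consecutive function nodes on a branch show at least $n$ labels.

A \emph{system} is a set of unknowns with equations of the forms $y=x$ and $y=f(x_1,\dots,x_n)$. We regard it as a relational structure, so it has a tree-depth. An \emph{$h$-approximate solution} assigns to each unknown $v$ a varied $F$-tree $t_v$ in which the function nodes of depth less than $h$ have all their children. The two sides of each equation must have the same labels at all positions of length at most $h$. For $y=f(\tp{x})$, the colour of the root is disregarded.

\begin{lem}[Pruning]\label{lem:prune}
For all $F$ and $r$ there is $h$ with the following property. Let $(t_v)$ be an $h$-approximate solution of a possibly infinite system of tree-depth at most $r$. Then there are prefix-closed sets $P_v$ of positions of function nodes of $t_v$, all of length less than $h$, such that
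\[
P_y=P_x \ \text{ for each equation } y=x,\qquad
P_y=\{\varepsilon\}\cup\bigcup_i iP_{x_i}\ \text{ for each equation } y=f(\tp{x}).
\]
\end{lem}
\begin{proof}
Take the least sets obeying the following rules. For $y=x$, we have $p\in P_y$ iff $p\in P_x$. For $y=f(\tp{x})$, we have $\varepsilon\in P_y$, and $ip\in P_y$ iff $p\in P_{x_i}$. Induction on derivations shows that these sets are prefix-closed. It also shows:
\begin{itemize}
\item[$(*)$] if $p\in P_v$ is derived using positions of length at most $h$, then every prefix of $p$ is a function node of $t_v$, and its label is the root label of some $t_y$.
\end{itemize}
Take $s$ from Fact~\ref{fact:core} for tree-depth $r$, and put $h=(s+1)^2$.

Suppose first that there are at most $s$ unknowns. Each rule changes the length of a position by at most one. By $(*)$, the first position of length $h$ to be derived would give $(s+1)^2$ consecutive function nodes with at most $s$ labels. This is impossible, so all positions have length less than $h$.

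In general, the system has a homomorphism to a subsystem with at most $s$ unknowns. This carries derivations to derivations, so the same bound holds. Now $(*)$ gives the remaining assertions.
\end{proof}

To \emph{prune} $t_v$, keep the nodes in $P_v$ and erase their colours. At each minimal position outside $P_v$, keep the generator if there is one, and otherwise put a new leaf $\bot$. The pruned terms solve the system exactly.

We shall use the following convention. Write an equality-free pH sentence as $\forall x_1\exists y_1\dots\forall x_n\exists y_n\,P$, using dummy variables, and replace each $y_l$ by $f_l(x_1,\dots,x_l)$. The atoms of $P$ become the \emph{Skolem atoms} of the sentence. Any algebra for the symbols $f_l$ becomes a model of the sentence when its relations are taken to be the instances of the Skolem atoms. Conversely, any model has operations that make these atoms true.

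\subsection{An algebraic signature}\label{sec:sigma}

For the rest of this section, fix a $q$-class $\K$ of $\sigma$-structures and a non-empty product-closed $\W\subseteq\K$. Let $\psi$ be given by Lemma~\ref{lem:basis}, with Skolem symbols $F=\{f_1,\dots,f_n\}$. Fix a finite model $B$ of $\psi$, Skolem operations on $B$, and an element $b_0\in B$.

Let $\id$ be a new unary symbol. Take $h$ from Lemma~\ref{lem:prune} for $F\cup\{\id\}$ and tree-depth $q+n+\rho$, and put $d=h+2$. Let $L$ be large in terms of $F$, $h$, $q$ and $\rho$, as specified in the proof of Lemma~\ref{lem:sun}. For finite non-empty $V$, put
\[
Q(V)=T^d_F(V)^{[L]}.
\]
Since $T^d_F(V)\models\psi$, Proposition~\ref{prop:relax} and a projection give $Q(V)\in\K$.

Let $k\geq2$ bound the number of generators in an element of $Q(V)$; this does not depend on $V$. Let $\Sigma$ be the set $Q([k])$, regarded as a set of $k$-ary function symbols. For $g\in\Sigma$ and $\tp{x}\in V^k$, let $g[\tp{x}]\in Q(V)$ be the result of renaming each generator $l$ as $x_l$.

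Fix a set $V_0$ of $\rho k$ variables. A \emph{scheme} is an expression $R(s_1,\dots,s_m)$, with $R\in\sigma$, subject to two conditions.
\begin{itemize}
\item Each $s_i$ is a variable of $V_0$, or is $g(\tp{x})$ with $g\in\Sigma$ and $\tp{x}$ a tuple of distinct variables of $V_0$.
\item The expression is true in $Q(V_0)$ when $x$ is read as $(x,\dots,x)$ and $g(\tp{x})$ as $g[\tp{x}]$.
\end{itemize}
Let $\sigma^*$ have one $m$-ary relation symbol for each scheme. A $\Sigma$-algebra is a $\sigma^*$-structure, in which this symbol holds of the values of $(s_1,\dots,s_m)$. Products of algebras agree with products of these structures. Let $\W^*$ be the class of finite $\Sigma$-algebras.

For a $\sigma^*$-structure $Y$, let $Y^\flat$ be the $\sigma$-structure in which $R$ is the union of the relations for the schemes beginning with $R$. Then $\K^*=\{Y:Y^\flat\in\K\}$ is a $q$-class.

\begin{lem}\label{lem:algebras}
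$\W^*\subseteq\K^*$.
\end{lem}
\begin{proof}
Let $W\in\W^*$, and take a surjection $a:V\to W$ from a finite set with at least $k$ elements. Name each element of $Q(V)$ by a term. The element $(v,\dots,v)$ is named $v$. Any other element is $g[\tp{x}]$ for some $g$ and distinct $\tp{x}$, and is named by one such term $g(\tp{x})$.

The names in a tuple of $Q(V)$ use at most $\rho k$ variables. Applying a map $V\to V_0$ that is injective on these shows that they form a scheme, up to renaming. Hence evaluating the names under $a$ is a surjective homomorphism $Q(V)\to W^\flat$.
\end{proof}

\subsection{Interpreting labels in $B$}

Let $S=B^{[k]^*}$ be the set of infinite $k$-ary trees with nodes labelled from $B$. Write $t_p$ for the subtree of $t\in S$ at position $p$. Make $S$ a $\Sigma$-algebra in which every operation places its arguments below a new root labelled $b_0$.

Let $C$ be the set of functions $S\to B$ that depend on finitely many positions. It contains the constant functions, and the function $\rt$ that reads the root. Make $C$ a $\sigma^*$-structure as follows. The scheme $R(s_1,\dots,s_m)$ holds of $(\beta_1,\dots,\beta_m)$ if
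\[
B\models R\bigl(\beta_1(s_1),\dots,\beta_m(s_m)\bigr)\quad\text{under every assignment } V_0\to S .
\]

\begin{lem}\label{lem:sun}
Let $(X,U)$ be a possibly infinite $\sigma^*$-pattern of depth at most $q$. If there is a homomorphism $\eta:X\to T^d_\Sigma(U)$ fixing $U$, then $(X,U)$ holds on $C$.
\end{lem}
\begin{proof}
Let $\beta_u\in C$ be given for $u\in U$. Each coordinate $j\in[L]$ will propose a term for each element of $X$. We then reconcile the proposals.

\emph{Unfolding.} For $t\in T^d_\Sigma(U)$ and $j\in[L]$, define an $(F\cup\{\id\})$-tree $t^j$ recursively, down to depth $h$. A generator is left as it is. Suppose that $t$ has root symbol $g$ and subtrees $t_1,\dots,t_k$. Take the $j$th coordinate of $g$, which lies in $T^d_F([k])$. Replace each of its leaves $l$ by an $\id$-node that is coloured with the root label of $t_l$ and has $t_l^j$ below it.

Each descent in $t$ passes through an $\id$-node, so $d=h+2$ determines $t^j$ to depth $h$. Along a branch, the $\id$-nodes have distinct labels, and so do the nodes in any unbroken run of $F$-nodes. Hence $t^j$ is varied. Each generator leaf of $t^j$ comes from a leaf of $t$, whose position in $t$ we call its \emph{address}.

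\emph{One coordinate.} Consider a tuple $(y_1,\dots,y_m)$ of $X$ in the relation for a scheme $R(s_1,\dots,s_m)$. Fix $a:V_0\to T^d_\Sigma(U)$ under which each $s_i$ has the value $\eta(y_i)$. Call $j$ \emph{sound} for the tuple if the scheme, read in $Q(V_0)$, is true in coordinate $j$. All but at most $\rho$ coordinates are sound. For sound $j$, there are a Skolem atom $R(\tau_1,\dots,\tau_m)$ and $c_1,\dots,c_n\in T^d_F(V_0)$ such that the $j$th coordinate of $s_i$ is $\tau_i(\tp{c})$.

For each $j$ we form a system. Its unknowns are the elements of $X\setminus U$ together with some private unknowns for each tuple for which $j$ is sound. These are $z_1,\dots,z_n$ and copies of the entries of the tuple that lie in $U$. The tuple contributes one equation for each $i$.
\begin{itemize}
\item If $s_i$ is not a variable, the equation is $y_i=\tau_i(\tp{z})$.
\item If $s_i$ is a variable $x$, then $\tau_i(\tp{c})$ is a generator. So $\tau_i$ is a variable, say the $l$th, and $c_l=x$. The equation is $z_l=\id(y_i)$.
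\end{itemize}
This system has tree-depth at most $q+n+\rho$. Assign $\eta(y)^j$ to each element $y$ of $X$ and to its copies. Assign to $z_l$ the tree $c_l$ with each leaf $x$ replaced, as before, by an $\id$-node above $a(x)^j$. By construction, this is an $h$-approximate solution. Write $y^j$ and $z_l^j$ for the pruned terms given by Lemma~\ref{lem:prune}.

In the trees belonging to one tuple, each generator leaf comes from a position $p$ of some $a(x)$. Call $(x,p)$ its \emph{source}. For leaves of $y_i^j$, the source is an injective function of the address. It is $p\mapsto(x,p)$ if $s_i=x$, and $lp\mapsto(x_l,p)$ if $s_i=g(\tp{x})$; here we use that the variables $\tp{x}$ are distinct. Corresponding leaves on the two sides of an equation have the same source. So the equations of the tuple remain true when the generator leaves of the pruned terms are marked with their sources.

\emph{Reconciling the coordinates.} Each $y^j$ has at most $n_0$ leaves, where $n_0$ depends only on $F$ and $h$. Call $J\subseteq[L]$ \emph{uniform} for $y$ if the following hold.
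\begin{itemize}
\item The sets of addresses in the terms $y^j$, for $j\in J$, form a sunflower. That is, their pairwise intersections all equal one set, the \emph{kernel}.
\item Replacing the leaves with addresses outside the kernel by $\bot$ gives the same term $y^\circ$, with the same addresses, for all $j\in J$.
\end{itemize}
By the sunflower lemma \cite{ER} and the pigeonhole principle, for each $M$ there is $M'$ such that every set of $M'$ coordinates has a uniform subset of size $M$. The number $M'$ depends only on $M$, $F$ and $h$. We fix $L$ by iterating this $q$ times from $\rho+\rho^2n_0+1$. Working down the forest, we can then choose for each $y\notin U$ a uniform set $J_y$ of size greater than $\rho+\rho^2n_0$, contained in the set chosen for its parent. For $u\in U$, the term $u^\circ$ is $u$ and the kernel is $\{\varepsilon\}$.

For $t\in S$, let $\beta_y(t)$ be the value of $y^\circ$ in $B$. Here $\id$ is the identity, $\bot$ is $b_0$, and a leaf $u$ with address $p$ has the value $\beta_u(t_p)$. Then $\beta_y\in C$, and for $y\in U$ it is the given function.

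To see that $y\mapsto\beta_y$ is a homomorphism, return to the tuple $(y_1,\dots,y_m)$. Let $J$ be the set chosen for its deepest entry outside $U$, or $[L]$ if there is none. Let $K$ be the set of sources of the kernel addresses of its entries, so that $|K|\leq\rho n_0$. For each $i$, at most $|K|$ values $j\in J$ give $y_i^j$ a non-kernel leaf with source in $K$. Hence there is a sound $j\in J$ for which this happens for no $i$.

Now take any assignment $\gamma:V_0\to S$, and evaluate the pruned terms of the tuple in $B$. Give a leaf $u$ with source $(x,p)$ the value $\beta_u(\gamma(x)_p)$ if $(x,p)\in K$, and the value $b_0$ otherwise. By the choice of $j$, the value of $y_i^j$ is $\beta_{y_i}(s_i)$ under $\gamma$. By the equations, these values form an instance of the Skolem atom $R(\tau_1,\dots,\tau_m)$. They therefore satisfy $R$ in $B$.
\end{proof}

Let $\psi^*$ be the $\sigma^*$-sentence that Lemma~\ref{lem:basis} gives for $\W^*$.

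\begin{lem}\label{lem:C}
$C\models\psi^*$.
\end{lem}
\begin{proof}
An element of $T^d_\Sigma(U)$ is one of finitely many shapes together with a tuple from $U$, and the operations are definable from equality on $U$. So the truth of $\psi^*$ on $T^d_\Sigma(U)$ is a first-order property of the pure set $U$. It holds for all finite non-empty $U$, and hence for infinite $U$ as well.

Take $U=C$. Replace each universal quantifier of $\psi^*$ by a conjunction over $U$, renaming the existential variables apart. This gives a pattern $(X,U)$ of depth at most $q$ that holds on every model of $\psi^*$, and in particular on $T^d_\Sigma(U)$. By Lemma~\ref{lem:sun}, it holds on $C$. An extension of the identity map $U\to C$ supplies witnesses for $\psi^*$ in $C$.
\end{proof}

In the next proposition, the signature $\Sigma$ does not depend on $s$. This is what makes the final argument possible.

\begin{prop}\label{prop:labels}
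For every $s$ there are a finite $\sigma^*$-structure $\Lambda$ and $e\in\Lambda$ with the following properties.
\begin{itemize}
\item[(i)] $(\Lambda\times W)^\flat\in\K$ for every finite $\Sigma$-algebra $W$.
\item[(ii)] If $X$ has at most $s$ elements and $\eta:X\to\Lambda$ is a homomorphism, then some homomorphism $X\to C$ sends every element of $\eta^{-1}(e)$ to $\rt$.
\end{itemize}
\end{prop}
\begin{proof}
Let $F^*$ be the Skolem symbols of $\psi^*$. For large $d^*$ and $L^*$, put
\[
A=T^{d^*}_{F^*}(\{u\}),\qquad \Lambda=A^{[L^*]},\qquad e=(u,\dots,u).
\]
As $A\models\psi^*$, part (i) follows from Lemma~\ref{lem:algebras} and Proposition~\ref{prop:relax}, applied to $\K^*$ and $\W^*$.

In (ii), the number of tuples of $X$ is bounded in terms of $s$ and $\sigma^*$. Let $L^*$ exceed $\rho$ times this bound. Then some coordinate of $\eta$ is a homomorphism $X\to A$. It sends each tuple $(y_1,\dots,y_m)$ to an instance of a Skolem atom, with terms $\tau_1,\dots,\tau_m$, say. Introduce private unknowns $\tp{z}$ for the tuple, and the equations $y_i=\tau_i(\tp{z})$.

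The resulting system has bounded size and a solution in $A$. For large enough $d^*$, Lemma~\ref{lem:prune} applies to this solution. Evaluate the pruned terms in $C$, using Skolem operations provided by Lemma~\ref{lem:C} and reading both $u$ and $\bot$ as $\rt$. This gives the required homomorphism.
\end{proof}

\section{Towers}\label{sec:towers}

Let $G$ be a finite non-empty set of function symbols, all of arity $k\geq2$. A \emph{decomposition} of an element $b$ of a $G$-algebra is a pair $(g,\tp{a})$ with $b=g(\tp{a})$. A finite $G$-algebra is \emph{$n$-good} if two conditions hold.
\begin{itemize}
\item Every element has at least $n$ decompositions.
\item The digraph with arcs from each $a_l$ to $g(\tp{a})$ has no directed cycle of length at most $n$.
\end{itemize}

\begin{lem}\label{lem:good}
Every finite $G$-algebra $M$ receives a homomorphism from an $n$-good algebra.
\end{lem}
\begin{proof}
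Let all symbols act on $T^{n+1}_{\{f\}}(\{u\})$ as the single $k$-ary symbol $f$. This algebra has no cycle of length at most $n$, since such a cycle would repeat a colour along a branch. Take its product with $M$, and repeatedly pass to the subalgebra of values of operations. When this stabilises, every element has a decomposition. Finally, take the product with $\mathbb{Z}_n$, on which every symbol acts as the sum of its arguments.
\end{proof}

The \emph{tower} over a $G$-algebra $N$ is a sequence of algebras $N_0=N,N_1,N_2,\dots$, called its \emph{levels}. It is an analogue of the iterated line digraph. The elements of $N_{i+1}$ are the formal expressions $g\langle c_1,\dots,c_k\rangle$ with $g\in G$ and with \emph{children} $c_l\in N_i$. A map $\pi:N_{i+1}\to N_i$ and the operations of $N_{i+1}$ are given by
\[
\pi(g\langle\tp{c}\rangle)=g(\tp{c}),\qquad g(\tp{a})=g\langle\pi\tp{a}\rangle .
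\]
Then $\pi$ is a homomorphism, and the fibre of $\pi$ over $b$ corresponds to the decompositions of $b$. If $N$ is $n$-good then, by induction, so is every level.

An element of $N_i$ is a complete $k$-ary tree of depth $i$, with arbitrary symbols at its inner nodes and arbitrary elements of $N$ at its leaves. The map $\pi$ evaluates the last layer of symbols and keeps the others.

\begin{prop}\label{prop:tower}
For all $k\geq2$ and $r$ there are $n$ and $D$ with the following property. Let $G$ be any finite set of at least two $k$-ary symbols, and let $N$ and $N'$ be $n$-good $G$-algebras. Then $N_D\equiv_r N'_D$, where the operations are represented by their graphs.
\end{prop}
\begin{proof}
For a tuple $\tp{x}$ in $N_D$, let $\mathrm{cl}(\tp{x})$ be its closure under $\pi$ and under taking children. An \emph{$m$-match} from $\tp{x}$ to a tuple $\tp{x}'$ in $N'_D$ is a level-preserving injection $\mu$, defined on the part of $\mathrm{cl}(\tp{x})$ at levels at least $D-m$, with $\mu\tp{x}=\tp{x}'$. For each $b=g\langle\tp{c}\rangle$ in its domain above level $D-m$, we require
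\[
\mu b=g\langle\mu\tp{c}\rangle\qquad\text{and}\qquad \mu\pi b=\pi\mu b .
\]
The inverse of an $m$-match is an $m$-match. For $m\geq1$, an $m$-match restricts to a partial isomorphism at level $D$, because $y=g(\tp{a})$ means $y=g\langle\pi\tp{a}\rangle$.

Given $m$, put $s=(k+1)^m$ and $m'=m+(s+2)^2$. We prove the following for all $n$ and $D$ that are large in terms of $k$, $m$ and the length of $\tp{x}$.
\begin{quote}
If there is an $m'$-match from $\tp{x}$ to $\tp{x}'$, then for every $y\in N_D$ there are $y'\in N'_D$ and an $m$-match from $\tp{x}y$ to $\tp{x}'y'$.
\end{quote}
Applying this $r$ times, starting from the empty match, wins the Ehrenfeucht--Fra\"iss\'e game.

Call the elements of $\mathrm{cl}(\tp{x})$ \emph{old} and all others \emph{new}. For $i\geq D-m$, let $E_i$ be level $i$ of $\mathrm{cl}(\tp{x}y)$. For smaller $i$, let $E_i$ consist of $\pi E_{i+1}$ and the old elements of level $i$. The set $E_{D-m}$ has at most $s$ new elements, and their number cannot increase as we descend. So it is constant on some levels $i_0-s,\dots,i_0$, with $D-m'<i_0-s$ and $i_0\leq D-m$. Between these levels, $\pi$ maps the new elements bijectively to the new elements.

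For $i=i_0,\dots,D$ we construct injections $\mu:E_i\to N'_i$. They will agree with the given match on old elements, commute with $\pi$, and preserve all equations $b=g(\tp{a})$ among elements of $E_i$.

\emph{The level $i_0$.} Call a new element of $E_{i_0}$ \emph{composite} if it has a decomposition within $E_{i_0}$, and choose one. Call the other new elements \emph{free}. Since there are no cycles of length at most $s$, the chosen decompositions express each element of $E_{i_0}$ as a term in the old and free elements. The height of this term, which we call the \emph{height} of the element, is at most $s$.

For each free $z$, choose the symbols of $\mu z\in N'_{i_0}$ independently and uniformly at random, and its leaves arbitrarily. Define $\mu$ on composite elements by evaluating their terms. For new $b$ and $j\leq s$, put $\mu\pi^jb=\pi^j\mu b$, and let $\pi^jb$ inherit the kind and height of $b$. Together with the given match, this defines $\mu$ on $E_{i_0-s},\dots,E_{i_0}$, and it commutes with $\pi$. From $g(\tp{a})=g\langle\pi\tp{a}\rangle$ we obtain:
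\begin{itemize}
\item[$(\dagger)$] if $b=g\langle\tp{c}\rangle\in E_{i_0-j}$ is old or composite and $j<s$, then $\tp{c}$ lies in $E_{i_0-j-1}$ and $\mu b=g\langle\mu\tp{c}\rangle$.
\end{itemize}
If $b=g(\tp{a})$ within $E_{i_0}$, then $b$ is not free. So $(\dagger)$ gives $\mu b=g\langle\mu\pi\tp{a}\rangle=g(\mu\tp{a})$, and equations are preserved.

We turn to injectivity. Let $z$ and $b$ be distinct elements of some $E_{i_0-j}$, with $j\leq s$ and $z$ free. For $\delta<i_0-s$, consider the symbol of $\mu b$ at depth $\delta$ on its leftmost branch. It is either fixed, or a symbol chosen for another free element, or a symbol of $\mu z$ at a smaller depth. Reveal the other free elements first, and then $\mu z$ in order of depth. This shows that $\mu z=\mu b$ has probability at most $2^{-(D-m')}$. The number of such pairs is bounded independently of $D$ and $G$. For large $D$, we may therefore fix a choice in which none of these equalities holds.

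We claim that distinct $a,b\in E_{i_0-j}$ of heights at most $s-j$ have distinct images. Use induction on the greater height. The claim is known if both are old or if one is free. Otherwise one is composite, so $j<s$ and $(\dagger)$ applies to both. If $\mu a=\mu b$, then $a$ and $b$ have the same symbol, and corresponding children have equal images. Among the children the greater height is smaller, so by induction corresponding children are equal. Hence $a=b$. The case $j=0$ shows that $\mu$ is injective on $E_{i_0}$.

\emph{From level $i$ to level $i+1$.} Let $b=g\langle\tp{c}\rangle\in E_{i+1}$. If all its children are in $E_i$, put $\mu b=g\langle\mu\tp{c}\rangle$. This is injective on such $b$, and agrees with the given match on old ones. Since $\pi b=g(\tp{c})$ is an equation within $E_i$, we have $\pi\mu b=\mu\pi b$.

For each remaining $b$, choose an unused element of the fibre over $\mu\pi b$. This is possible for large $n$. If $b=g(\tp{a})$ within $E_{i+1}$, then the children $\pi\tp{a}$ of $b$ lie in $E_i$. Hence $\mu b=g\langle\mu\pi\tp{a}\rangle=g(\mu\tp{a})$, as required.

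Above level $D-m$, every element of $E_{i+1}$ has all its children in $E_i$. So $\mu$ gives an $m$-match, and we take $y'=\mu y$.
\end{proof}

\section{The Interpolation Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that all members of $\W$ have one element. Take the conjunction of $\forall x\forall y\,x=y$ and the sentences $\forall x\,R(x,\dots,x)$ that are true throughout $\W$. By closure under products, some member of $\W$ has no other tuples. It maps onto every model of this conjunction, and we are done.

Otherwise, let $I$ have $q$ elements and all relations full. Let $\K$ be the class of finite $Y$ with $Y\times I\models\varphi$. Its members satisfy $\varphi$, and it is closed under surjective homomorphisms. A case distinction over $I$ defines it with rank at most $q$. Any two blow-ups of $Y$ with at least $q$ copies of each element are $\equiv_q$-equivalent, so $\K$ is closed under blow-ups. Thus $\K$ is a $q$-class. Some member of $\W$ maps onto $I$, whence $\W\subseteq\K$.

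Let $\psi$ be given by Lemma~\ref{lem:basis}, and let $B$ be a finite model of $\psi$. It suffices to prove $B\in\K$. We adopt the notation $k$, $\Sigma$, $\sigma^*$, $S$ and $C$ of Section~\ref{sec:terms}.

\emph{Structures built from labels.} Add a unary symbol $E$ to $\sigma^*$. For a finite structure $\Lambda$ in this signature, let $G_\Lambda$ consist of $\Sigma$ and a new $k$-ary symbol $g_\lambda$ for each $\lambda\in\Lambda$. For a finite $G_\Lambda$-algebra $W$, form the product $\Lambda\times W$ over $\sigma^*$. Obtain $Y(\Lambda,W)$ from $(\Lambda\times W)^\flat$ by letting
\[
(\lambda,w)\quad\text{act as}\quad \bigl(e,\,g_\lambda(w,\dots,w)\bigr)\qquad\text{for each } e\in E^\Lambda .
\]
For fixed $\Lambda$, this structure consists of $|\Lambda|$ copies of $W$. Its relations are defined from the graphs of the operations by formulas of rank at most $\rho(k+1)$. Take $n$ and $D$ from Proposition~\ref{prop:tower} for $k$ and the rank $q+\rho(k+1)$. Then, for \emph{every} $\Lambda$ and all $n$-good $G_\Lambda$-algebras $N$ and $N'$,
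\begin{equation}\label{eq:swap}
Y(\Lambda,N_D)\equiv_q Y(\Lambda,N'_D).
\end{equation}

By Lemma~\ref{lem:good}, fix an $n$-good algebra with a single $k$-ary operation. Let $N^\Lambda$ be the $G_\Lambda$-algebra in which every symbol acts as that operation. It is also $n$-good. Put $Y(\Lambda)=Y(\Lambda,N^\Lambda_D)$.

\emph{Reducing the set of labels.} An element of $Y(\Lambda)$ is one of finitely many shapes together with a tuple of bounded length from $\Lambda$. The relations are first-order definable on these tuples, uniformly in $\Lambda$. So the property $Y(\Lambda)\in\K$ is expressed by a first-order sentence about $\Lambda$. Let $r$ be at least its quantifier rank and at least $|B|$. Write $\Lambda^+$ for $\Lambda$ with $r$ new elements that occur in no relation. The class
\[
\mathsf{L}=\{\Lambda: Y(\Lambda^+)\in\K\}
\]
is first-order definable in the finite.

It is also closed under homomorphisms. A surjective homomorphism $\Lambda\to\Lambda'$ induces a surjective homomorphism $Y(\Lambda)\to Y(\Lambda')$ by renaming labels and symbols; renaming commutes with $\pi$ because all symbols act alike at level $0$. An arbitrary homomorphism $\Lambda\to\Lambda'$ extends to a surjection onto $(\Lambda')^+$ once we add enough isolated elements to $\Lambda^+$. Adding them does not change its $\equiv_r$-class.

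By Theorem~\ref{thm:rossman}, there is $s$ such that every member of $\mathsf{L}$ receives a homomorphism from a member with at most $s$ elements. For this $s$, take $\Lambda$ and $e$ from Proposition~\ref{prop:labels}, and put $E^\Lambda=\{e\}$. Let $W=N^{\Lambda^+}_D$. Part (i) gives $(\Lambda\times W)^\flat\in\K$. Each further element of $Y(\Lambda^+)$ acts as an element of $\Lambda\times W$, so a blow-up of $(\Lambda\times W)^\flat$ maps onto $Y(\Lambda^+)$. Hence $\Lambda\in\mathsf{L}$.

It follows that some $X\in\mathsf{L}$ with at most $s$ elements maps homomorphically to $\Lambda$. By part (ii), there is a $\sigma^*$-homomorphism $\lambda\mapsto\beta_\lambda$ from $X$ to $C$ that sends every element of $E^X$ to $\rt$. Extend it to $\Gamma=X^+$ in such a way that every constant function is used. We have $Y(\Gamma)\in\K$.

\emph{Changing the foot of the tower.} Choose $\delta\geq1$ such that every $\beta_\lambda$, for $\lambda\in\Gamma$, depends only on positions of length less than $\delta$. Restriction to these positions gives a finite quotient $M$ of the $\Sigma$-algebra $S$, and each $\beta_\lambda$ is a function on $M$. Make $M$ a $G_\Gamma$-algebra by letting $g_\lambda(t_1,\dots,t_k)$ be the tree all of whose labels are $\beta_\lambda(t_1)$.

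By Lemma~\ref{lem:good}, some $n$-good $G_\Gamma$-algebra $N'$ has a homomorphism to $M$. Composing it with $\pi^D$ gives a homomorphism $\nu:N'_D\to M$. By \eqref{eq:swap}, the structure $Y(\Gamma,N'_D)$ is in $\K$. Consider the map from it to $B$ given by
\[
(\lambda,w)\longmapsto\beta_\lambda(\nu w).
\]
It preserves the tuples of $(\Gamma\times N'_D)^\flat$. This follows from the definition of the relations of $C$, since every assignment $V_0\to M$ lifts to $S$. It also gives each element the same value as those that it acts as, since for $e\in E^\Gamma$ we have
\[
\beta_e\bigl(\nu\,g_\lambda(w,\dots,w)\bigr)=\rt\bigl(g_\lambda(\nu w,\dots,\nu w)\bigr)=\beta_\lambda(\nu w).
\]
So it is a homomorphism. It is surjective because every constant function occurs among the $\beta_\lambda$. Therefore $B\in\K$.
\end{proof}

\section{Final Remarks}

\textbf{The size of the interpolant}. The proof bounds the nesting of existential quantifiers in $\psi$ by the quantifier rank of $\varphi$. It gives no bound on the universal quantifiers, because Lemma~\ref{lem:basis} uses saturation. Can an equivalent pH sentence be computed from any sentence that satisfies the conditions of Theorem~\ref{thm:hp}? Can it always be chosen with the same quantifier rank?

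\textbf{Function symbols}. Blow-ups are used throughout, and they depend on the signature being relational. Our argument does not decide the corresponding question for finite algebras, which is the setting of \cite{HamJ}.

\textbf{Finite canonical models}. It is decidable whether the CSP of a finite structure is first-order definable \cite{LLT}. We have shown that a finite structure is a canonical model of some pH sentence iff the class $\mathsf{C}_A$ is first-order definable. We do not know whether this property of $A$ is decidable.

\end{document}
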